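# THE DEPTH NEEDED TO REPLACE READOUTS IN GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) with global readouts capture every classifier of the two-variable counting logic $\mathrm{FOC}_2$, while GNNs that only pass messages along edges do not. On connected graphs one can try to compensate by repeating a local layer more often as the graph grows. We determine how often. On connected $n$-node graphs, every $L$-layer GNN with readouts is equivalent to one local layer repeated $n+L-2$ times. This is exactly optimal for $L=1$, and optimal up to an additive $O(\sqrt L)$ for $n\ge 2L$. The classical approach through universal covers needs about $2n$ layers. Our bound rests on a new property of the Weisfeiler-Lehman test: the color of one node after $n-1$ rounds, together with $n$, determines how many nodes have each initial color. We also characterize the depth functions that can replace readouts. Finally, we show that each $\mathrm{FOC}_2$ classifier is captured with linearly many layers using only sum aggregation and truncated ReLU.

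## 1 INTRODUCTION

An *aggregate-combine GNN* (AC-GNN) updates the features of a node from those of its neighbors. An *aggregate-combine-readout GNN* (ACR-GNN) also uses a summary of the whole graph in each layer. Barceló et al. (2020) compared the two through logic. They proved that the first-order classifiers captured by AC-GNNs are those of graded modal logic, and that ACR-GNNs capture all of $\mathrm{FOC}_2$. Readouts are now known to give further first-order classifiers as well (Hauke & Wałęga, 2025; Funk & Kojelis, 2026).

In their Appendix A, Barceló et al. briefly consider an alternative to readouts: run a single local layer $f(|E|)$ times on the graph $(V,E)$. They rule out these *extended* AC-GNNs with a graph consisting of two isolated nodes. That example says nothing about connected graphs, where every node eventually hears from every other. We therefore ask: *on connected graphs, how many layers is a readout worth?*

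Hearing from every node is not the same as counting nodes. Take a cycle with one green node, and the cycle of twice the length with two opposite green nodes. They look alike from the inside at every depth. An extended AC-GNN can still separate them, because the layer at which it is stopped reveals the size of the graph.

The size $n$ and the universal cover of a connected graph determine all that a readout can report. The cover, in turn, is determined after $2n-1$ rounds (Norris, 1995). Norris asked whether $n$ rounds suffice, and Krebs & Verbitsky (2015) showed that $(2-o(1))n$ are necessary. We show that readouts cost only half as much, since a node can count before it knows the cover. Our contributions are as follows.

- On connected graphs, $|V|+L-2$ local layers replace any $L$-layer ACR-GNN, and so do $|E|+L-1$ layers. The size of the graph is paid once, however many readouts there are. Some $\mathrm{FOC}_2$ classifiers of quantifier depth $L$ require $|V|+L-O(\sqrt L)$ layers.
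- A depth function $f(|V|)$ serves for all of $\mathrm{FOC}_2$ on large connected graphs if and only if it is eventually injective and $f(n)-n\to\infty$. Sublinear depth fails even on graphs of diameter two.
- The upper bounds above use unrestricted aggregation and combination functions. For $\mathrm{FOC}_2$ we also obtain $O(|V|)$ layers with *simple* AC-GNNs, whose dimension and weights do not depend on the graph.

Complete proofs are given in the Appendix.

## 2 GRAPH NEURAL NETWORKS OF VARIABLE DEPTH

Graphs are finite, simple and undirected. Each node has one color from a fixed finite set that includes Red and Green. We write $|G|$ for the number of nodes of $G=(V,E)$ and $\mathcal N(v)$ for the set of neighbors of $v$. A *classifier* assigns true or false to each pair $(G,v)$. The logic $\mathrm{FOC}_2$ is first-order logic with two variables and counting quantifiers $\exists^{\ge N}$.

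An ACR-GNN starts from the one-hot encoding $\boldsymbol x_v^{(0)}$ of the color of $v$, padded with zeros, and computes

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\{\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N(v)\}\!\},\ \mathrm{READ}^{(i)}\{\!\{\boldsymbol x_u^{(i-1)}\mid u\in V\}\!\}\Big).$$

A function CLS maps the last vector to a truth value. An AC-GNN omits the third argument. It is *homogeneous* if all its layers are the same. It is *simple* if its layers have the form

$$\boldsymbol x_v^{(i)}=\sigma\Big(\boldsymbol x_v^{(i-1)}\boldsymbol C+\sum_{u\in\mathcal N(v)}\boldsymbol x_u^{(i-1)}\boldsymbol A+\boldsymbol b\Big),\qquad \sigma(x)=\min(1,\max(0,x)).$$

**Definition 2.1.** *An extended AC-GNN consists of one AC layer, a function CLS, and a depth function $f:\mathbb N\to\mathbb N$. On a graph $(V,E)$ it applies the layer $f(|V|)$ times and then applies CLS. It captures a classifier on a class of graphs if the two agree at every node of every graph in the class.*

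We say so explicitly when we use $f(|E|)$ instead. In both versions one layer serves all graphs, and the size is not supplied as a feature.

## 3 CONNECTION BETWEEN LOCAL VIEWS AND GLOBAL COUNTS

### 3.1 VIEWS AND HISTOGRAMS

The *view* $w_t(v)$ of depth $t$ is the color that the Weisfeiler-Lehman (WL) test gives to $v$ in round $t$. That is, $w_0(v)$ is the color of $v$, and

$$w_{t+1}(v)=\big(w_t(v),\{\!\{w_t(u)\mid u\in\mathcal N(v)\}\!\}\big).$$

The *histogram* $h_t(G)$ is the multiset $\{\!\{w_t(v)\mid v\in V\}\!\}$. For $L\ge1$, a classifier has *rank at most $L$* if its value at $(G,v)$ is determined by $w_L(v)$ and $h_{L-1}(G)$. The following facts are standard (cf. Morris et al., 2019; Xu et al., 2019; Barceló et al., 2020).

**Proposition 3.1.** *(a) The vector of $v$ after $t$ layers of an AC-GNN is determined by $w_t(v)$. For a suitable homogeneous AC-GNN, this vector also determines $t$ and $w_t(v)$. (b) ACR-GNNs with $L$ layers and $\mathrm{FOC}_2$ classifiers of quantifier depth at most $L$ have rank at most $L$.*

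### 3.2 WHAT ONE NODE CAN COUNT

Replacing readouts thus amounts to recovering a histogram from a single view. Our main technical result says how deep that view has to be.

**Theorem 3.2.** *Let $G$ and $H$ be connected graphs with $|G|\le|H|$, and let $q\ge0$. If a node of $G$ and a node of $H$ have the same view of depth $|G|+q-1$, then $h_q(G)\subseteq h_q(H)$ as multisets. In particular, if $|G|=|H|$ then $h_q(G)=h_q(H)$.*

For $q=0$ this is a statement about distributed computing. In a static connected network of known size $n$, with neither identifiers nor port numbers, every node can compute the multiset of all inputs in $n-1$ rounds. On a path, that many rounds are needed even with identifiers.

The usual argument counts the WL classes of the disjoint union of $G$ and $H$, which explains the bound $2n$. We instead count the nodes of $G$ that cannot be paired with a node of $H$ in the same class. This number never exceeds $|G|$, but it can stay constant for many rounds. The key observation is that in each such round, a barrier of evenly shared classes becomes thicker by two. The barrier separates a class where $G$ has a surplus from one where $H$ has a surplus, and it can only be thinned by creating unpaired nodes. The number of unpaired nodes plus half the thickness therefore grows in every round.

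## 4 THE EXPRESSIVE POWER OF EXTENDED AC-GNNS

### 4.1 REPLACING READOUTS BY LAYERS

**Theorem 4.1.** *Every classifier of rank at most $L$ is captured on connected graphs by an extended AC-GNN with $|V|+L-2$ layers, and by one with $|E|+L-1$ layers.*

This covers all $L$-layer ACR-GNNs, whatever their functions. For example, $|E|$ local layers decide whether there is exactly one green node, whether most nodes are red, or whether a node is adjacent to all green nodes.

The bound can hardly be improved, even if a different network is allowed for each size.

**Proposition 4.2.** *(a) No AC-GNN with fewer than $n-1$ layers captures $\mathrm{Red}(x)\wedge\exists y\,\mathrm{Green}(y)$ on $n$-node paths. (b) For each $L\ge20$ there is an $\mathrm{FOC}_2$ classifier $\varphi$ of quantifier depth at most $L$ such that, for all $n\ge2L$, no AC-GNN with at most $n+L-5\sqrt L-8$ layers captures $\varphi$ on connected $n$-node graphs.*

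By (a), both bounds of Theorem 4.1 are exact for $L=1$. For (b) we adapt the chains of blocks of Krebs & Verbitsky (2015) and attach them to a long path. Information must then cross the chain twice and the path once.

### 4.2 COMPARING DEPTH FUNCTIONS

Call $f$ *sufficient* if each $\mathrm{FOC}_2$ classifier is captured, on all but finitely many connected graphs, by some extended AC-GNN with depth function $f$.

**Theorem 4.3.** *A function $f$ is sufficient if and only if it is injective outside a finite set and $f(n)-n\to\infty$. In that case it serves, in the same sense, for every ACR-GNN classifier.*

The two conditions reflect two roles of depth: it carries information across the graph, and it tells the network the size. The second role remains when distances are short.

**Proposition 4.4.** *No extended AC-GNN with $f(n)=o(n)$ captures $\forall y\,(x=y\vee E(x,y))$ on graphs of diameter at most two.*

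Barceló et al. found that AC-GNNs did better on denser random graphs, and suggested shorter distances as the reason. Proposition 4.4 shows that short distances alone do not make readouts dispensable.

## 5 SIMPLE GNNS FOR CAPTURING $\mathrm{FOC}_2$

The network of Theorem 4.1 stores entire views, much like the prime-number construction of Barceló et al. Their main construction for $\mathrm{FOC}_2$, in contrast, is simple and homogeneous. Both properties can be kept when the readouts are removed, at the cost of a constant factor in depth.

**Theorem 5.1.** *For each $\mathrm{FOC}_2$ classifier there are a constant $c$ and a simple homogeneous AC-GNN with rational weights that captures it on connected graphs when run for $c|V|$ layers.*

This network does not compute views. For the set $S$ defined by a subformula, it either finds the density $|S|/|V|$ to high accuracy or learns that every node has many non-neighbors in $S$. It then tabulates its answer for every candidate size, and displays the answer for size $\nu$ at layer $c\nu$.

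The main obstacle to linear depth is that averaging requires division, which is too slow to perform at every hop. We avoid this by counting shortest paths first, so that all nodes can divide at the same time.

## 6 FINAL REMARKS

On connected graphs, all the readouts of a fixed GNN are together worth $n+O(1)$ local layers. That some number of layers suffices follows from the theory of anonymous networks (Angluin, 1980; Norris, 1995; Yamashita & Kameda, 1996). The best earlier bounds we know for our setting are $2n-1$ and $n$ plus the diameter (Boldi & Vigna, 2002). Both recover the whole cover, so the lower bound of Krebs & Verbitsky (2015) applies to them. Di Luna & Viglietta (2022; 2023) count in anonymous dynamic networks in linear time, with about $2n$ rounds for input frequencies. The double counting in Lemma B.1 is classical and is also central to their work. To our knowledge, the potential argument and Theorem 3.2 are new.

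Pflueger et al. (2024) study GNNs whose depth depends on the graph size and characterize them by a form of bisimulation. Our results determine how fast that depth must grow to replace readouts. Rosenbluth & Grohe (2025) show that recurrent ReLU networks, given the size as a feature, simulate computable message-passing algorithms with polynomial overhead. Theorem 5.1 concerns fewer classifiers, but attains the optimal order of depth. Kuusisto & Lutz (2026) survey the surrounding literature.

Two quantitative questions remain open. One is the gap of $O(\sqrt L)$ between Theorem 4.1 and Proposition 4.2. The other is whether simple networks can reach $(1+o(1))n$ layers, since our constant $c$ depends on the formula. Our constructions use exact arithmetic, and we make no claim about finding them by training.

# APPENDIX

## A PROOF OF PROPOSITION 3.1

(a) The first claim follows by induction on $t$. For the second, there are only countably many views and finite multisets of views. Encode them injectively as vectors, extending the one-hot encoding of colors. Let AGG map a multiset of codes to the code of the multiset, and let COM produce the code of the pair. After $t$ layers, $v$ holds the code of $w_t(v)$, whose nesting depth is $t$.

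(b) Suppose $h_{L-1}(G)=h_{L-1}(H)$. Then $h_i(G)=h_i(H)$ for all $i<L$. By induction on $i\le L$, nodes of $G$ or $H$ with equal views of depth $i$ have equal vectors in layer $i$, because all three arguments of $\mathrm{COM}^{(i)}$ agree.

Such nodes also satisfy the same unary formulas of quantifier depth at most $i$. Indeed, in $\exists^{\ge N}y\,\psi(x,y)$, the formula $\psi$ is a Boolean combination of $E(x,y)$, $x=y$, and formulas of smaller depth with at most one free variable. So it suffices to know the multisets of views of depth $i-1$ on $\{x\}$, on $\mathcal N(x)$, and on the remaining nodes. These are determined by $w_i(x)$ and $h_{i-1}$. $\square$

## B PROOF OF THEOREM 3.2

We work in the disjoint union of $G$ and $H$. A *class of round $t$* is a maximal nonempty set of nodes with the same view of depth $t$. Its *children* are the classes of round $t+1$ that it contains. For a class $K$ put

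$$z(K)=|K\cap G|-|K\cap H|.$$

Call $K$ *positive*, *negative* or *balanced* according to the sign of $z(K)$. Call it *broken* if it has both a positive and a negative child.

The value $z(K)$ is the sum of the values of the children of $K$. Hence each child of an unbroken class is either balanced or has the sign of its parent. In particular, all children of an unbroken balanced class are balanced.

Let $Z_t=\sum_K\max(z(K),0)$, where $K$ ranges over the classes of round $t$, and let $e_t$ be the number of broken classes of round $t$. The children of $K$ contribute at least $\max(z(K),0)$ to $Z_{t+1}$, and at least one more if $K$ is broken. Thus

$$Z_{t+1}\ge Z_t+e_t.\tag{1}$$

**Lemma B.1.** *Let $K$ and $J$ be unbroken classes of round $t$, with $K$ positive and $J$ not positive. Then every child of $K$ that has an edge to $J$ is balanced. The same holds with "negative" in place of "positive".*

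*Proof.* All nodes in a child $K'$ of $K$ have the same number $d(K',J)$ of neighbors in $J$, and likewise for the children $J'$ of $J$. Count the edges between $K$ and $J$, with weight $+1$ in $G$ and $-1$ in $H$:

$$\sum_{K'}z(K')\,d(K',J)=\sum_{J'}z(J')\,d(J',K).$$

Each term on the left is nonnegative and each term on the right is nonpositive. So all terms vanish, and $d(K',J)>0$ forces $z(K')=0$. The negative case is symmetric. $\square$

*Proof of Theorem 3.2.* Put $T=|G|+q-1$ and suppose that $h_q(G)\not\subseteq h_q(H)$. Then round $q$ has a positive class. It also has a negative class, since the values of $z$ add up to $|G|-|H|\le0$. A positive class has a positive child, and a negative class has a negative child. So we can fix positive classes $P_q\supseteq P_{q+1}\supseteq\cdots$ and negative classes $M_q\supseteq M_{q+1}\supseteq\cdots$, one of each per round.

A *walk* is a sequence of classes of one round in which consecutive classes are equal or joined by an edge. For $t\le T$, some class of round $t$ meets both graphs. As both graphs are connected, any two classes of that round are joined by a walk. For $q\le t\le T$, let $g_t$ be the least number of distinct balanced classes on a walk from $P_t$ to $M_t$, and define

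$$\Phi_t=Z_t+\lfloor g_t/2\rfloor.$$

We claim that $\Phi_{t+1}\ge\Phi_t+1$ for $q\le t<T$.

Take a walk $B_0,\dots,B_m$ from $P_{t+1}$ to $M_{t+1}$ with $g_{t+1}$ distinct balanced classes. The parents $A_0,\dots,A_m$ form a walk from $P_t$ to $M_t$, so at least $g_t$ distinct ones are balanced. Let $b$ be the number of classes of round $t$ that are both balanced and broken. Let $r$ be the number of distinct unbalanced classes of round $t$ that have a balanced child among $B_0,\dots,B_m$. If $A_k$ is balanced and unbroken, then $B_k$ is balanced. Since distinct classes have distinct children,

$$g_{t+1}\ge g_t-b+r.\tag{2}$$

Let $i\ge1$ be the first index such that $A_i$ is not positive. Let $j\le m-1$ be the last index such that $A_j$ is not negative. The classes $B_{i-1}$ and $B_i$ have different parents, so they are joined by an edge. The same holds for $B_j$ and $B_{j+1}$. Lemma B.1 now gives:

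- (+) if $A_{i-1}$ and $A_i$ are unbroken, then $B_{i-1}$ is a balanced child of a positive class;
- (−) if $A_j$ and $A_{j+1}$ are unbroken, then $B_{j+1}$ is a balanced child of a negative class.

*Case 1: $e_t=0$.* Both statements apply, so $b=0$ and $r\ge2$. Then $g_{t+1}\ge g_t+2$ by (2), and the claim follows from (1).

*Case 2: $e_t\ge2$.* By (2), $\lfloor g_t/2\rfloor$ drops by at most $\lceil e_t/2\rceil\le e_t-1$. By (1), $Z_t$ rises by at least $e_t$.

*Case 3: $e_t=1$.* By (1), it suffices to show $\lfloor g_{t+1}/2\rfloor\ge\lfloor g_t/2\rfloor$. Let $J$ be the broken class. If $J$ is unbalanced, then $b=0$ and (2) gives $g_{t+1}\ge g_t$.

Suppose $J$ is balanced. Then $b=1$, and $A_{i-1}$ and $A_{j+1}$ are unbroken. If $A_i\ne J$ or $A_j\ne J$, one of (+) and (−) applies, so $r\ge1$ and again $g_{t+1}\ge g_t$. Otherwise

$$A_0,\dots,A_{i-1},\,J,\,A_{j+1},\dots,A_m$$

is a walk from $P_t$ to $M_t$ whose only balanced class is $J$. Hence $g_t\le1$ and $\lfloor g_t/2\rfloor=0$.

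This proves the claim. Since $\Phi_q\ge z(P_q)\ge1$, we obtain $\Phi_T\ge1+T-q=|G|$.

On the other hand, balanced classes meet both graphs, so at least $\max(1,g_T)$ classes of round $T$ do. Therefore

$$Z_T=|G|-\sum_K\min(|K\cap G|,|K\cap H|)\le|G|-\max(1,g_T).$$

As $\lfloor g/2\rfloor\le\max(1,g)-1$ for all integers $g\ge0$, this gives $\Phi_T\le|G|-1$, a contradiction. $\square$

## C PROOF OF THEOREM 4.1

In the following observation, the size of a graph may be either its number of nodes or its number of edges.

**Observation C.1.** *Let $f$ be injective on a set of sizes. Suppose that, on connected graphs of each such size $s$, the value of a classifier at $v$ is determined by $w_{f(s)}(v)$. Then an extended AC-GNN with depth function $f$ captures the classifier on all connected graphs of these sizes.*

Indeed, take the homogeneous network of Proposition 3.1(a). Its final vector determines $f(s)$, hence $s$, and it determines $w_{f(s)}(v)$. So CLS can be defined to return the correct value.

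*Proof of Theorem 4.1.* Both depth functions are injective. It remains to show that nodes $u\in G$ and $v\in H$ are classified alike whenever $G$ and $H$ are connected, have equal size, and the views of $u$ and $v$ agree at the stated depth. This is clear for one-node graphs. For larger graphs the stated depth is at least $L$, so $w_L(u)=w_L(v)$, and we only need $h_{L-1}(G)=h_{L-1}(H)$.

If $|G|=|H|=n$ and the depth is $n+L-2$, this is Theorem 3.2 with $q=L-1$.

Now let both graphs have $m\ge1$ edges, let the depth be $m+L-1$, and assume $|G|\le|H|$. By connectivity, $|H|\le m+1$. If $|G|=m+1$, the previous case applies. Otherwise $|G|\le m$, and Theorem 3.2 with $q=L$ gives $h_L(G)\subseteq h_L(H)$. A view of depth $L\ge1$ determines the degree. All degrees are positive, and they sum to $2m$ in each graph. Hence the inclusion is an equality, and $h_{L-1}(G)=h_{L-1}(H)$ follows. $\square$

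## D PROOF OF PROPOSITION 4.2

(a) Take a red path on $n$ nodes, and the same path with its last node recolored green. At the first node the classifier differs, while the views of depth $n-2$ agree.

(b) Let $k=\lfloor\sqrt{L-4}\rfloor\ge4$. A *ring of order $r$* is a cycle of length $2r$ whose nodes are alternately called *joints* and *links*. A *bridge* is a path of length $k-2$ between two joints, with new interior nodes.

The graphs $G$ and $H$ share the following part. There are $k$ rings of order 2, the $i$-th having joints $a_i$ and $b_i$. Bridges connect $b_i$ to $a_{i+1}$ for $i<k$, and $b_k$ to a further joint $h$. A path of $p\ge1$ green nodes hangs from $a_1$ and ends in a node $v$. All other nodes are red. The graphs are completed as follows.

- In $G$, the joint $h$ lies on a ring of order 2. The other joint of that ring is bridged to a ring of order 3, whose remaining two joints are bridged to each other.
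- In $H$, the joint $h$ lies on a ring of order 5, whose other four joints are paired by two bridges.

Both graphs are connected and have $n=p+k^2+3k+4$ nodes. Every $n\ge2L$ arises for some $p\ge1$. The distance from $a_1$ to $h$ is $k^2$.

Give each red node a *type*: joint, link, or interior node of a bridge at a given distance from the nearer end. Every red node other than $a_1$ has only red neighbors, and the multiset of their types depends only on its own type. By induction on $t$, two red nodes of the same type, each at distance at least $t$ from $a_1$ in its own graph, have equal views of depth $t$. In particular, $h$ has the same view of depth $k^2$ in $G$ and in $H$.

Every shared node other than $h$ has the same neighbors in both graphs. A second induction on $t$ shows that a shared node $x$ has the same view of depth $t$ in both graphs whenever $t\le k^2+\mathrm{dist}(x,h)$. For $x=v$, using $k^2\ge L-4-2k$, this bound is

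$$p+2k^2=n+k^2-3k-4\ \ge\ n+L-5\sqrt L-8 .$$

Define $\delta_0(x)=\mathrm{Green}(x)$ and $\delta_{i+1}(x)=\delta_i(x)\vee\exists y\,(E(x,y)\wedge\delta_i(y))$, reusing variables. Put

$$\varphi(x)=\mathrm{Green}(x)\wedge\exists^{\ge2}y\,\big(\delta_{k^2+3}(y)\wedge\neg\delta_{k^2+2}(y)\big).$$

Its quantifier depth is $k^2+4\le L$. The nodes that it counts are the joints at distance two from $h$ on the ring of $h$. There is one in $G$ and there are two in $H$. Thus $\varphi$ separates $(G,v)$ from $(H,v)$. By Proposition 3.1(a), no AC-GNN of the stated depth does. $\square$

## E PROOFS OF THEOREM 4.3 AND PROPOSITION 4.4

*Proof of Theorem 4.3.* Suppose $f$ satisfies both conditions, and take a classifier of rank at most $L$. For some $n_0$, the function $f$ is injective on $[n_0,\infty)$ and satisfies $f(n)\ge n+L$ there. Theorem 3.2 and Observation C.1 give a network that is correct on all connected graphs with at least $n_0$ nodes.

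Conversely, let $f$ be sufficient. Proposition 4.2(b), applied for every $L$, gives $f(n)-n\to\infty$.

For even $d$ with $2\le d<n$, let $C(n,d)$ be the red graph on $\mathbb Z_n$ in which $x$ is adjacent to $x\pm1,\dots,x\pm d/2$. It is connected and $d$-regular, so its views depend only on $d$. Given $4\le n<n'$, let $d$ be the even member of $\{n-1,n-2\}$, and let $i=n-d\in\{1,2\}$. The classifier

$$\beta_i(x)=\exists^{\ge i}y\,(x\ne y\wedge\neg E(x,y))$$

is false in $C(n,d)$ and true in $C(n',d)$. A network that is correct on both graphs must therefore have $f(n)\ne f(n')$. Since $\beta_1$ and $\beta_2$ are both captured on all large connected graphs, $f$ is injective outside a finite set. $\square$

*Proof of Proposition 4.4.* The classifier is $\neg\beta_1$. For odd $n\ge3$ and $n<n'\le2n-1$, both $C(n,n-1)$ and $C(n',n-1)$ have diameter at most two, so $f(n)\ne f(n')$ as above. Hence $f$ is injective on the $(n+1)/2$ odd numbers in $[n,2n-1]$. One of its values there is at least $(n-1)/2$. $\square$

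## F PROOF OF THEOREM 5.1

### F.1 PROGRAMS

A *program* has finitely many states and finitely many registers with values in $[0,1]$. Every node runs a copy. The registers start at zero, and the initial state is the color of the node. In one *step*, a node $v$ in state $s$ performs

$$\boldsymbol r_v\leftarrow\sigma\Big(\boldsymbol r_v\boldsymbol C_s+\sum_{u\in\mathcal N(v)}\boldsymbol r_u\boldsymbol A_s+\boldsymbol b_s\Big)\tag{3}$$

with rational coefficients. It then moves to a state $\mathrm{next}(s,i)$, where $i$ is the new value of its first register. We require that always $i\in\{0,1\}$.

**Lemma F.1.** *Each program is simulated by a simple homogeneous AC-GNN with three layers per step.*

*Proof.* Use three blocks of features, each computed from the preceding one in cyclic order.

The first block holds $\boldsymbol r$ and the one-hot vector $\boldsymbol e$ of the state. The second holds a copy of $\boldsymbol e$ and, for every state $s$, the right-hand side $\boldsymbol y_s$ of (3). The third holds, for every $s$, the vector $\sigma(\boldsymbol y_s+(e_s-1)\boldsymbol 1)$ and the numbers $\sigma(e_s-y_{s,1})$ and $\sigma(e_s+y_{s,1}-1)$.

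In the third block, the entries for inactive states are zero. For the active state, they are the new registers and the indicators of $i=0$ and $i=1$. Sums of these entries give the next first block. So after $3t$ layers the first block holds the configuration after $t$ steps. $\square$

A register can hold a binary stack (Siegelmann & Sontag, 1995). Pushing $i$ is $r\leftarrow(r+2i+1)/4$, and popping inverts this map. The top bit is $\sigma(4r-2)$, and nonemptiness is $\sigma(4r)$. So each node can run a multitape Turing machine with constant slowdown. It can also detect which messages from a finite alphabet its neighbors send, by truncating sums of Boolean registers.

A number has *precision $b$* if it is a multiple of $2^{-b}$. Registers $x,y$ of precision $b$ can be compared in $O(b)$ steps, since doubling $\sigma(x-y)$ with truncation $b$ times gives $0$ or $1$. Such a number can be moved from tape to a register in $O(b)$ steps, and back in $O(b^2)$ steps by binary search.

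We need a faster approximate conversion. It shifts the input away from the rounding thresholds, an idea also used by Lu et al. (2021).

**Lemma F.2.** *Let a register $x$ have precision $b$, and let $k\le b$. In $O(b+k^2)$ steps a node can write $x$ on tape with absolute error at most $2^{-k}$. If $x>0$, it can also write $x$ in floating-point form with relative error at most $2^{-k}$.*

*Proof.* Changing $b$ and $k$ by constants, we may assume $x\le1/2$ and accept error $O(2^{-k})$. Iterating the map $x\mapsto2\min(x,1-x)$ on a copy $k+1$ times gives $2\,\mathrm{dist}(2^kx,\mathbb Z)$. Compare this with $1/2$ in $O(b)$ steps, and add $2^{-k-1}$ to $x$ if it is smaller. Now $x$ is at distance at least $2^{-k-2}$ from every multiple of $2^{-k}$. Binary search among these multiples needs $k$ comparisons, each with only $k+2$ doublings.

For the second claim let $\lambda=\log_2(1/x)\in[0,b]$ and $a=\sum_{j=1}^b\min(1,2^jx)$. Then $b-\lambda\le a\le b-\lambda+3$. Put $i=\lceil\log_2b\rceil$. The number $2^{-i}a$ is accumulated in $O(b)$ steps by repeatedly doubling $2^{-i}x$ and capping it at $2^{-i}$. By the first claim we can read $a$ with error at most 1. This yields an integer $j\ge0$ with $\lambda-6\le j\le\lambda$. Apply the first claim to $2^jx\in[2^{-6},1]$. $\square$

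### F.2 THREE GLOBAL PROCEDURES

In this subsection the graph is connected and has $n$ nodes. All nodes know a power of two $U$, and $2\le n\le U$. A set of nodes is given by a membership bit at each node. Put $\eta=1/(100U)$.

A *short* number is a nonnegative fixed-point number with $O(\log U)$ bits. Arithmetic on short numbers takes $\mathrm{polylog}(U)$ steps. So does summing them over neighbors: scale them so that the sum is at most 1, aggregate, and read the result exactly.

**Lemma F.3.** *If the nodes of a nonempty set hold short numbers, then all nodes can learn their minimum and maximum in $O(U)$ steps.*

*Proof.* First let every node hold an integer $a_v\in[0,U]$. Start with $c_v=0$ and perform $U$ rounds of

$$c_v\leftarrow\min\Big(a_v,\ 1+\min_{u\in\mathcal N(v)\cup\{v\}}c_u\Big).$$

After $t$ rounds, $c_v=\min\big(t,\min_u(a_u+\mathrm{dist}(u,v))\big)$. Then perform $U$ rounds of $c_v\leftarrow\min_{u\in\mathcal N(v)\cup\{v\}}c_u$. Afterwards every counter equals $\min_ua_u$.

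Throughout, adjacent counters differ by at most one, and a counter changes by at most one per round. So it suffices to send $c_v\bmod3$ and to store $c_v$ and $a_v-c_v$ in unary. Each round then takes $O(1)$ steps. Conversion between binary and unary takes $O(U)$ steps.

A short number has $O(1)$ digits in base $U$. Find the digits of the minimum in order of significance, letting nodes that are not candidates submit $U$. For the maximum, complement the digits. $\square$

The next procedure uses a forward and a backward pass over shortest paths, as in Brandes (2001).

**Lemma F.4.** *Given sets $X$ and $R\ne\emptyset$, the nodes $r\in R$ can compute, in $O(U)$ steps, short numbers $x_r$ with $\big|\sum_rx_r-|X|\big|\le\eta$.*

*Proof.* By flooding from $R$, each node learns its distance from $R$ modulo 3. Using one register per residue, it can then sum separately over its *predecessors* (neighbors closer to $R$) and its *successors* (neighbors farther from $R$).

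Let $p(v)\ge1$ be the number of shortest paths from the set $R$ to $v$. It is at most the product of the sizes of the distance layers, hence at most $2^U$. Starting from zero, iterate $U$ times

$$F_v\leftarrow2^{-U}[v\in R]+\sum_{u\text{ predecessor of }v}F_u .$$

No value is truncated, and at the end $F_v=2^{-U}p(v)$.

Using Lemma F.2 with $k=O(\log U)$, each $v\in X$ now forms a number $a_v$ of precision $O(U)$ that equals $1/(2Up(v))$ up to relative error $\eta/(2U)$. Other nodes put $a_v=0$. Starting from zero, iterate $U$ times

$$Y_v\leftarrow a_v+\sum_{u\text{ successor of }v}Y_u .$$

At the end, $Y_v$ is the sum of the $a_u$, each multiplied by the number of successor paths from $v$ to $u$. This is at most $\sum_ua_up(u)\le1$, so again nothing is truncated. Moreover $\sum_{r\in R}Y_r=\sum_ua_up(u)$, so $2U\sum_rY_r$ is within $\eta/2$ of $|X|$. Each $r\in R$ reads $Y_r$ with absolute error $\eta/(4U^2)$ and multiplies it by $2U$. $\square$

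For a set $S$, write $d_S(v)=|\mathcal N(v)\cap S|$ and $\Delta_S=\max_vd_S(v)$.

**Lemma F.5.** *Fix $N\ge1$. Given $S$, in $O(U)$ steps each node $v$ can compute $d_S(v)$, $\Delta_S$, and a result common to all nodes. The result is either a rational $\rho\ge0$ of $O(\log U)$ bits with $|\rho-|S|/n|<1/(2U)$, or the report "far", in which case $|S|-\Delta_S\ge N$.*

*Proof.* A neighbor sum gives $d_S(v)$. Lemma F.3 gives $\Delta_S$ and decides whether $S$ is empty, in which case we return $\rho=0$. Assume $S\ne\emptyset$, so that $\Delta_S\ge1$.

Suppose the nodes of a nonempty set $R$ hold short numbers $x_r$ and $y_r$ whose sums are within $2\eta$ of $|S|$ and $n$, respectively. Call these numbers *level* if $\max x_r-\min x_r\le2\eta$ and $\max y_r-\min y_r\le2\eta$. Lemma F.3 tests this. If they are level, then $\max x_r$ and $\max y_r$ are within $4\eta$ of $|S|/|R|$ and $n/|R|\ge1$, respectively. Their quotient $\rho$ thus satisfies

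$$|\rho-|S|/n|\le\frac{8\eta}{1-4\eta}<\frac1{2U},$$

and we return it. We make two attempts to obtain level numbers.

*First attempt.* Start with $R=S$, and apply Lemma F.4 to $X=S$ and to $X=V$. If the numbers are not level, shrink $R$ to the nodes that maximize a coordinate violating the condition. This is a nonempty proper subset. Make up to $3N$ such trials. Numbers on a singleton are level, so the attempt succeeds if $|S|\le3N$.

*Second attempt.* Let $R=\{v\mid d_S(v)=\Delta_S\}$, and apply Lemma F.4 as before. Then repeat the following operation on both coordinates. Each node of $R$ divides its number equally among its neighbors in $S$. Each recipient divides its total equally among its neighbors in $R$. The matrix of this operation is

$$W(r,r')=\sum_{u\in S\cap\mathcal N(r)\cap\mathcal N(r')}\frac1{\Delta_S\,d_R(u)}.$$

It is symmetric and stochastic, so it preserves sums and does not increase $\ell_1$ errors. We perform $O(\log U)$ repetitions with short numbers, keeping the total rounding error below $\eta$ in $\ell_1$. This takes $\mathrm{polylog}(U)$ steps, and the sums remain within $2\eta$ of $|S|$ and $n$.

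Suppose $|S|>3N$ and $|S|-\Delta_S<N$. Then $\Delta_S>2N$, and any two nodes of $R$ share at least $2\Delta_S-|S|>\Delta_S/2$ neighbors in $S$. So the entrywise minimum of any two rows of $W$ has sum at least $1/2$. By Dobrushin's contraction bound, $W$ at least halves the $\ell_1$ norm of each vector with sum zero. After $O(\log U)$ repetitions, each computed vector is therefore within $2\eta$ of a constant vector in $\ell_1$, and the numbers are level.

Consequently, if both attempts fail then $|S|-\Delta_S\ge N$, and we report "far". $\square$

### F.3 EVALUATING THE FORMULA

We use the following normal form (Barceló et al., 2020, Theorem D.3 and Lemma D.4, following Lutz et al., 2001). Every $\mathrm{FOC}_2$ classifier is equivalent to a formula built from colors by Boolean connectives and counting modalities. A modality at $v$ states that at least a given number of nodes satisfy a subformula, within a union of some of the sets $\{v\}$, $\mathcal N(v)$, and the remaining nodes.

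Let $\varphi$ have this form, with $m$ modalities, and let $N$ exceed all its thresholds. Consider a modality whose subformula defines the set $S$, and put

$$\gamma_S=\min(N,|S|-\Delta_S)\in\{0,\dots,N\}.$$

The truth of the modality at $v$ is determined by whether $v\in S$, by $d_S(v)$, and by

$$\min(N,|S|-d_S(v))=\min(N,\gamma_S+\Delta_S-d_S(v)).$$

*The table for $U$.* Go through all $(N+1)^m$ ways to guess one value $\gamma$ per modality. For each guess, evaluate the subformulas from the inside out, and apply Lemma F.5 to each of the $m$ sets $S$ that arise.

For a candidate size $\nu$, let $\gamma_S(\nu)=N$ if the result is "far". Otherwise let $\gamma_S(\nu)$ be $\lfloor\rho\nu+1/2\rfloor-\Delta_S$, clipped to $[0,N]$. This function is nondecreasing in $\nu$, and $\gamma_S(n)=\gamma_S$. Say that the guess *fits* $\nu$ if each guessed value equals the corresponding $\gamma_S(\nu)$. The sizes that a guess fits form an interval, whose endpoints are found by binary search.

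By induction on subformulas, the only guess that fits $n$ is the correct one. Each node writes on a stack one bit for each integer $\nu\in(U/2,U]$, with the smallest $\nu$ on top. The bit says whether some guess that fits $\nu$ makes $\varphi$ true at the node. As there are only constantly many guesses, the table is built in $O(U)$ steps. If $U/2<n\le U$, its entry for $n$ is the truth value of $\varphi$.

*Synchronization.* We run all procedures on a timetable that depends only on $U$. Every subroutine receives a slot of its worst-case length, whether or not it is needed, and is stopped when the slot ends.

When $U<n$, the table may be wrong, and we pad it to its prescribed length if necessary. The program nevertheless remains legal. Sums and truncations preserve precision, so every number that is compared or read has the precision for which that operation was designed. All tests therefore still return 0 or 1. Work registers are cleared between tables.

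*Displaying the answer.* Divide time into blocks of $c'$ steps, where $c'$ is a constant counted by the finite control. The table for $U=1$ has one entry, the truth value of $\varphi$ on a one-node graph, which depends only on the color.

For $U=1,2,4,\dots$, the blocks numbered $\nu\in(U/2,U]$ work as follows. Their first $c'-O(1)$ steps advance the computation of the table for $2U$. Their remaining steps pause that computation at all nodes and pop the entry for $\nu$ from the table for $U$ into an output register. There are at least $U/2$ such blocks, so for $c'$ large enough the next table is ready in time.

After block $n$, the output register of every node holds the truth value of $\varphi$. By Lemma F.1, a simple homogeneous AC-GNN holds this bit in a fixed coordinate after $3c'n$ layers. Let CLS read that coordinate, and take $c=3c'$. $\square$
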